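# The Limit of Successive Pruning: One Pruned Q-table Has the Overestimation Threshold of Four Independent Ones

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Successively pruned Q-learning reduces overestimation by taking the minimum over the last $K$ values of one Q-function, instead of training several Q-functions. We determine how far this substitution can go. Our setting is synchronous tabular learning with a constant step size in $(0,1)$, discount factor $\gamma$, at most $M\ge2$ actions per state, and rewards with conditional second moment at most one. We ask when the expected overestimation is bounded independently of the number of states. 1) Maxmin Q-learning with $N$ independently sampled tables has such a bound if $M\gamma^{2N}<1$, and has none if $M\gamma^{2N}>1$. 2) If $M\gamma^8\ge1$, then for every $K$ there are MDPs on which successively pruned Q-learning overestimates by a positive power of the number of states. 3) If $M\gamma^8<1$, every sufficiently large $K$ gives a uniform bound. The best recall therefore has exactly the critical discount factor of four independent tables. 4) More generally, for $N$ pruned tables and rewards with bounded $p$-th moment, $p>1$, some recall gives a uniform bound if and only if $M\gamma^{4Np}<1$. The factor four is the optimal competitive ratio of deterministic online bidding.

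## KEYWORDS

Q-learning; Successive pruning; Maxmin Q-learning; Overestimation; Lower bound; Online bidding

## 1 INTRODUCTION

Q-learning [14] bootstraps from the largest of several noisy estimates, so it tends to overestimate [12]. A standard remedy is to train several Q-functions and bootstrap from their minimum [6, 8].

Xue, Zhang and Dong [15] proposed to use the history of one Q-function instead. Their *successively pruned Q-learning* selects the greedy action and evaluates it by the smallest of its last $K$ values. The aim is to stop a chain of updates from amplifying an overestimate. They give a convergence theorem for rewards of finite variance and vanishing step sizes. They also study the bias of one update, treating the errors of successive iterates as independent.

Under that treatment, each additional past value helps as an additional independent estimate would. Actual iterates are strongly dependent, and their errors pass through the whole MDP. We therefore ask how many independent Q-functions the pruned history can really replace. Our criterion is the largest discount factor below which the overestimation stays bounded over all finite MDPs with normalized rewards. By this criterion the answer is four.

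Section 2 defines the setting. Section 3 represents the accumulated error by a backward walk and treats learning without pruning. Section 4 gives the hard example and the matching upper bound. Section 5 extends them to other targets, Section 6 compares the thresholds, and Section 7 concludes.

All results concern synchronous tabular updates from zero, any constant step size in $(0,1)$, at most $M\ge2$ actions, and rewards with conditional $p$-th moment at most one, where $p>1$. Our contributions are as follows:

- We show that the critical discount factor of $N$ tables without pruning is $M^{-1/(Np)}$ (Theorem 1).
- For $\gamma\ge M^{-1/(4Np)}$ and every $K$, we construct MDPs with deterministic transitions on which $N$ pruned tables overestimate by $|\mathcal S|^{\Omega(1/K)}$ (Theorem 2). This also holds for tabular versions of several other history-based targets (Corollary 1).
- For $\gamma<M^{-1/(4Np)}$, we prove that a recall independent of the MDP keeps the overestimation bounded, with arbitrary stochastic transitions (Theorem 3).

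**Related Work.** For one maximization, Aven's bound [4] controls the bias by the variances of the estimates; see van Hasselt [13]. Lan et al. [8] compute the one-step bias of Maxmin Q-learning under independent uniform errors. They also prove convergence for a class of targets that use past iterates. This class includes the tabular forms of Averaged-DQN [2] and of the recent MINTO [7]. These results do not bound the accumulated bias uniformly over MDPs.

For ordinary Q-learning, Li et al. [9] give tight sample complexity bounds with bounded rewards. Zhang et al. [16] and Zhang and Xie [17] characterize the stationary bias in a fixed MDP as the step size tends to zero. We fix the step size and let the MDP vary. Work on heavy-tailed rewards [10, 18] modifies how rewards are estimated, which pruning does not do.

The closest mathematical precedent is the threshold for boundedness of discounted sums of independent marks on a tree, due to Athreya [3] and Aïdékon, Hu and Shi [1]. Theorem 1 adapts that phenomenon to Q-learning and serves as our baseline. Trees with rare leaf rewards also appear in work on reward lookahead [11]. The doubling in Section 4.1 and the ratio argument in Lemma 6 come from online bidding, whose optimal deterministic ratio is four [5]. To our knowledge, their connection with pruning and Theorems 2 and 3 are new. Our proofs do not invoke any of these results.

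## 2 MARKOV DECISION PROCESS

Fix $\alpha,\gamma\in(0,1)$, $p>1$, and integers $M\ge2$ and $N\ge1$. Put
$$\beta=1-\alpha,\qquad q=Np .$$
An MDP with finite state set $\mathcal S$ is *admissible* if every state has at most $M$ actions and
$$E\{|r|^p\mid s,a,s'\}\le1 .$$
Its optimal values satisfy $|Q^*|\le1/(1-\gamma)$. The finite-variance case is $p=2$.

The learner keeps tables $Q^1,\dots,Q^N$, with $Q^i_t=0$ for $t\le0$. For every time $t\ge0$, table $i$ and state-action pair $z$, it draws an independent sample $(r^i_t(z),s^i_t(z))$ of the reward and the successor. With recall $K\ge1$, it computes
$$
\begin{aligned}
Q_t&=\min_iQ^i_t,\qquad a_t(s)\in\operatorname*{argmax}_aQ_t(s,a),\\
Y_t(s)&=\min_{0\le\lambda<K}Q_{t-\lambda}(s,a_t(s)),\\
Q^i_{t+1}(z)&=\beta Q^i_t(z)+\alpha\big[r^i_t(z)+\gamma Y_t(s^i_t(z))\big].
\end{aligned}\tag{1}
$$
Ties are broken by any fixed rule. The case $N=1$ is the synchronous form of successively pruned Q-learning [15]. The case $K=1$ is the synchronous form of Maxmin Q-learning [8].

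Define
$$
\operatorname{bias}(\mathcal M)=\limsup_{n\to\infty}\max_z\big(E\{Q_n(z)\}-Q^*(z)\big),\qquad
B(N,K)=\sup_{\mathcal M\text{ admissible}}\operatorname{bias}(\mathcal M).
$$
The update (1) commutes with positive rescaling of the rewards. Thus $B(N,K)<\infty$ means that the long-run overestimation is at most a constant times the largest conditional $L^p$ norm of a reward, whatever the number of states.

## 3 ANALYSIS OF MAXIMIZATION BIAS

In this section we bound an iterate by the reward of a walk that moves forward through the MDP and backward through learning time. We then apply the bound with $K=1$.

### 3.1 A backward walk

Fix an admissible MDP, a time $n\ge1$ and a pair $z_0$. Extend the samples to negative times with zero rewards and arbitrary fixed successors. Unrolling (1) gives
$$
Q^i_t(z)=\sum_{g\ge1}\alpha\beta^{g-1}\big[r^i_{t-g}(z)+\gamma Y_{t-g}(s^i_{t-g}(z))\big].\tag{2}
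$$
Let $G_0,G_1,\dots$ be independent of each other and of the samples, with $P(G_d=g)=\alpha\beta^{g-1}$. Write $E'$ for expectation conditional on all the $G_d$ and all sampled successors. Under this conditioning, the rewards are independent and have $p$-th moments at most one.

For $t<n$ let $\tilde r^i_t(z)=\max\{1,r^i_t(z)/(n-t)\}$. Define the *size* of a pair by
$$L(z)=\min_i\sum_{t<n}\ln\tilde r^i_t(z),$$
and let $i(z)$ be the first minimizing table. Since $qL(z)\le p\sum_{i,t}\ln\tilde r^i_t(z)$,
$$
E'\{e^{qL(z)}\}\le C_0:=\prod_{u\ge1}(1+u^{-p})^N<\infty.\tag{3}
$$

Fix an integer $J$ with $0\le J<K$. The walk starts at $(u_0,z_0)$, where $u_0=n-G_0$. From $(u_d,z_d)$ it reads the successor $s=s^{i(z_d)}_{u_d}(z_d)$ and moves to
$$z_{d+1}=(s,a_{u_d}(s)),\qquad u_{d+1}=u_d-\lambda_d-G_{d+1}.$$
The *lag* $\lambda_d\in\{0,\dots,J\}$ may depend on all samples and on $G_0,\dots,G_d$. Put
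$$X_d=\tilde r^{i(z_d)}_{u_d}(z_d)\le e^{L(z_d)} .$$

**Lemma 1.** *For every such choice of lags,*
$$
E\{Q_n(z_0)\}\le\sum_{D\ge0}\gamma^D\,E\big\{(G_0+\dots+G_D+JD)\,E'\{X_D\}\big\}.\tag{4}
$$

**Proof.** We have $Q_n(z_0)\le Q_n^{i(z_0)}(z_0)$. At the successor $s$ read in step $d$, the definition of the target gives
$$Y_{u_d}(s)\le Q^{i(z_{d+1})}_{u_d-\lambda_d}(z_{d+1}).$$
Alternate this inequality with (2). The expansion ends because $u_d<0$ for $d\ge n$. It bounds $Q_n(z_0)$ by the average over $G_0,G_1,\dots$ of $\sum_D\gamma^Dr^{i(z_D)}_{u_D}(z_D)$. The $D$-th reward is at most $(n-u_D)X_D$, and $n-u_D\le G_0+\dots+G_D+JD$. ∎

The greedy actions depend on the rewards, and we remove this dependence by a union bound. For each word in $\{1,\dots,M\}^D$, define the *word walk* by using the prescribed actions in place of the greedy ones, with the same lag rule. An unavailable label stands for the last available action. Through step $D$, the actual walk coincides with one of these $M^D$ walks.

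### 3.2 The threshold without pruning

**Theorem 1.** *In the setting of Section 2, $B(N,1)<\infty$ if $M\gamma^{Np}<1$, and $B(N,1)=\infty$ if $M\gamma^{Np}>1$.*

**Proof.** Take $J=0$. Along a word walk, reveal all rewards of a pair on the first visit to it. Under $E'$, the next pair is determined by what has already been revealed. So (3) applies conditionally to each new pair, and $E'\{e^{qL(z_D)}\}\le(D+1)C_0$. For the actual walk, the union bound and Jensen's inequality give
$$E'\{X_D\}\le\big(M^D(D+1)C_0\big)^{1/q}.$$
If $\gamma M^{1/q}<1$, the series (4) is bounded uniformly over MDPs.

For the converse, take a complete $M$-ary tree of depth $d$ with deterministic, unrewarded transitions. Each leaf has one action. It pays $h=M^{d/q}$ with probability $h^{-p}$ and zero otherwise, and leads to an unrewarded absorbing state. This MDP is admissible and has $Q^*\le1$.

At any time $u\ge0$, with probability at least $1-1/e$, some leaf pays all $N$ tables. On that event, following the path to this leaf in (2) gives
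$$Y_{u+m}(\text{root})\ge\gamma^dh\,P(G_0+\dots+G_d=m).$$
By Markov's inequality, some $m$ makes the last probability at least $\alpha/(4(d+1))$. Hence
$$\operatorname{bias}(\mathcal M)\ge\frac{(1-1/e)\,\alpha}{4M(d+1)}\,(\gamma M^{1/q})^d-1,$$
which is unbounded in $d$ if $\gamma M^{1/q}>1$. ∎

## 4 THE LIMIT OF SUCCESSIVE PRUNING

In this section we show that optimizing the recall replaces the exponent $Np$ by $4Np$.

### 4.1 A hard example for every recall

Under pruning, a newly raised value waits about $K$ steps at each state. For large $K$, the reward in the preceding example fades before it reaches the root.

We remove the wait by connecting one rewarding state, called a hub, to all parts of a tree. Its payment raises the histories throughout the tree almost at once. The payment must outweigh the discount down to the bottom of the tree, so it must be rare. A preceding tree compensates for this rarity by offering many independent copies. Repeating the arrangement with doubling depths produces the factor four.

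Assume $M\gamma^{4q}\ge1$ and fix $K$. Let $w$ be the least positive integer with $1-\beta^w\ge\gamma^{1/4}$, and let $k\ge2$ be the least integer with
$$\gamma^{2^{k+1}}\le\beta^{3(K+w)}.\tag{5}$$
Let $b$ be a sufficiently large integer. In this subsection, asymptotic notation refers to $b\to\infty$ unless stated otherwise. Put
$$\ell=b^2,\qquad U_j=(M^b-1)^{2^jb},\qquad h_j=\gamma^{-2^{j+2}\ell}\qquad(1\le j\le k).$$
We use the times
$$
\begin{gathered}
T_0=1+2b(MK+1),\qquad T=T_0+K,\qquad H=T+2\ell(K+w),\\
H_0=K+\Big\lceil\frac{\ln h_k}{-\ln(\beta+\alpha\gamma)}\Big\rceil,\qquad H'=H_0+H .
\end{gathered}
$$
Then $H\le3\ell(K+w)$ and $H'=O(\ell)$.

**The MDP.** All transitions are deterministic, and only hubs give rewards.

- A *hub* has one action, which leads to a common absorbing state.
- A *block* is a complete $M$-ary tree with $b$ levels of states. It has $M^b$ outgoing actions.
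- For $1\le j\le k$ there are $U_j$ *regular units* of generation $j$. A unit of generation $k$ is a single hub, which is also its *entrance*.
- A unit of generation $j<k$ consists of a hub and a tree with $2^{j+1}b$ layers of blocks. Its entrance is the root of this tree. One outgoing action of each block leads to the unit's hub. The others lead to distinct blocks of the next layer.
- In the last layer there are $U_{j+1}$ outgoing actions that do not lead to the hub. They lead bijectively to the entrances of the regular units of generation $j+1$. Thus all units of a generation share their successors.
- For each $0\le j<k$ we add one more unit of generation $j$, called a *probe*. Its hub never pays, and no action leads to its entrance.

The hub of a regular unit of generation $j$ pays $h_j$ with probability $\pi_j=U_j^{-1/N}/H'$, and zero otherwise. For large $b$,
$$h_j^q\le M^{2^j\ell}\le2U_j,$$
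so $\pi_jh_j^p\le2/H'\le1$. The MDP is therefore admissible.

A trajectory visits at most one hub, so $Q^*\le1$. All iterates lie in $[0,h_k]$. At tree states the $N$ tables coincide.

**Lemma 2.** *In this MDP, $Q_{t+1}\ge\beta Q_t$. If $Q_t(s,a)\ge y$, then $Y_{t'}(s)\ge\beta^{MK}y$ for some $t'\in[t,t+MK]$.*

**Proof.** The first assertion holds because rewards and targets are nonnegative. Two of the times $t,t+K,\dots,t+MK$, say $t_1<t_2$, have the same greedy action $a'$. We have $Q_{t_1}(s,a')\ge\beta^{t_1-t}y$. Hence $Q_u(s,a')\ge\beta^{MK}y$ for all $u\in[t_1,t_2]$. Take $t'=t_2$. ∎

Choose any $H'$ consecutive updates and relabel their times as $-H_0,\dots,H-1$. Let $\mathcal E$ be the event that, in each generation $1,\dots,k$, the following hold during these updates:

1) One hub pays every table at time $0$ and makes no other payment. Its unit is called *active*.

2) Every other hub leaves at least one table unpaid throughout. The other regular units are called *idle*.

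**Lemma 3.** *We have $P(\mathcal E)\ge(e^2H')^{-Nk}$. On $\mathcal E$:*

1) *$Q_t\le1$ at all pairs for $-K\le t\le0$.*

2) *$Q_t\le1$ at all hubs of idle units and probes for $-K\le t\le H$.*

3) *At the active hub of generation $j$, $Q_1\ge\alpha h_j$ and $Q_t=\beta^{t-1}Q_1$ for $1\le t\le H$.*

**Proof.** A given hub of generation $j$ pays every table at least once with probability at most $(H'\pi_j)^N=1/U_j$. So the conditions for generation $j$ hold with probability at least
$$U_j\pi_j^N(1-\pi_j)^{N(H'-1)}(1-1/U_j)^{U_j-1}\ge(H')^{-N}e^{-N-1}.$$
Different generations are independent, which gives the probability bound.

At each hub choose one table, taking an unpaid one if the hub is not active. Consider the maximum of these entries and of all tree entries. It bounds every target, so each update before time $0$ multiplies it by at most $\beta+\alpha\gamma$. The choice of $H_0$ gives 1). Assertions 2) and 3) follow because the absorbing state has value zero. ∎

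Put $x=\gamma^{-\ell/4}$ and $x_j=(4/(1-\gamma))^{k-j}x$. For large $b$, all $x_j$ lie in $[1,\gamma^{-\ell/2})$. We will show that the following statement cannot hold on $\mathcal E$:
$$Y_t(s)\le x\quad\text{for every probe entrance }s\text{ and every }0\le t\le H.\tag{6}$$
The *spine* of a unit of generation $j<k$ is the path from its entrance to the active entrance of generation $j+1$.

**Lemma 4.** *Assume $\mathcal E$ and (6). For $0\le t\le H$:*

1) *Every idle entrance of generation $j$ has $Y_t\le x_j$.*

2) *In every idle unit or probe of generation $j<k$, each pair off the spine has $Q_t\le x_{j+1}$.*

**Proof.** We use downward induction on $j$. Lemma 3 gives 1) for $j=k$.

Let $j<k$. Every path from a pair off the spine leads to the unit's own hub or to an idle entrance of generation $j+1$. Their targets are at most $x_{j+1}$. The initial entries are at most one, and $Y_t(s)\le\max_aQ_t(s,a)$. This proves 2).

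At a spine state $s$ with spine action $a$, it follows that
$$\Big|Y_t(s)-\min_{0\le\lambda<K}Q_{t-\lambda}(s,a)\Big|\le x_{j+1}.\tag{7}$$
Indeed, the two terms are equal if $a$ is selected. Otherwise both lie in $[0,x_{j+1}]$.

Now compare an idle unit with the probe of its generation. Their spines have the same length and the same endpoint. Let $\Delta_i$ be the largest absolute difference, over $0\le t\le H$, between their targets $i$ transitions before that endpoint. Then $\Delta_0=0$. By (1) and Lemma 3, the spine entries one transition further back differ by at most $\max\{1,\gamma\Delta_i\}$ on $[-K,H]$. Using (7) twice gives
$$\Delta_{i+1}\le\gamma\Delta_i+3x_{j+1}.$$
The idle entrance therefore has target at most $x+3x_{j+1}/(1-\gamma)\le x_j$. ∎

**Lemma 5.** *Assume $\mathcal E$ and (6). The active entrance of generation $1$ has $Y_t\ge\gamma^{-3\ell}$ for all $t\in[T,H]$.*

**Proof.** To a tree state $s$ at distance $i$ from the active entrance of generation $j$, assign the level
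$$\mu(s)=\gamma^{-(2^{j+1}-1)\ell-i}.$$
Use the same formula, with $i=0$, for the active hub of generation $k$. The level is multiplied by $1/\gamma$ along each transition between states that have levels. In generation $j$ we have $\gamma^{-3\ell}\le\mu(s)\le\gamma^\ell h_j$.

Call a tree pair of an active unit *live* if it begins a path to an active hub that stays within active units. All paths from any other such pair lead to idle entrances. By Lemma 4, the entry of such a pair stays below its level on $[0,H]$.

*Live pairs start above their levels.* A live pair of generation $j$ reaches an active hub of generation $j$ or $j+1$ within $2b$ transitions. It needs at most $b$ to leave its block, and at most $b$ more from the root of the next block. Apply Lemma 2 and (1) backward along this path. At some time in $[1,T_0]$, the pair's entry is at least $\alpha(\alpha\gamma\beta^{MK})^{2b}h_j$. Therefore
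$$
Q_t(s,a)\ge\alpha\beta^T(\alpha\gamma\beta^{MK})^{2b}h_j=e^{-O(b)}h_j\ge\gamma^{b^2}h_j\ge\mu(s)\qquad(T_0\le t\le T).\tag{8}
$$

*Pruning cannot push a high value below its level.* Say that a sequence *does not recover* at a level if, once below that level, it remains below. We claim that at every tree state $s$ of an active unit, no entry $Q_t(s,a)$ recovers at level $\mu(s)$ on $[T_0,H]$.

At a state where the claim holds, a greedy entry that is at least $\mu(s)$ at time $t\ge T$ was at least $\mu(s)$ throughout its window. Hence
$$Y_t(s)\ge\mu(s)\iff\max_aQ_t(s,a)\ge\mu(s)\qquad(T\le t\le H).\tag{9}$$
In particular, $Y_t(s)$ does not recover at level $\mu(s)$ on $[T,H]$.

We prove the claim from the deepest states upward. Only live pairs need an argument. Let $s'$ be the successor of a live pair $(s,a)$. Then $Y_t(s')$ does not recover at level $\mu(s)/\gamma$ on $[T,H]$. This holds by induction if $s'$ is a tree state, and by Lemma 3 if it is a hub.

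Suppose that $t+1$ is the first time in $[T_0,H]$ with $Q_{t+1}(s,a)<\mu(s)$. Then $t\ge T$ by (8), and $\gamma Y_t(s')<\mu(s)$ by (1). The latter inequality persists, so the entry stays below $\mu(s)$. This proves the claim.

*The last hub sustains the spines.* By Lemma 3 and (5), the active hub of generation $k$ satisfies, on $[T,H]$,
$$Y_t\ge\alpha\beta^Hh_k\ge\alpha\gamma^{-2^{k+1}\ell}\ge\gamma^{-(2^{k+1}-1)\ell}.$$
The right side is its level. Move backward along the spines of the active units. If $Y_t(s')\ge\mu(s')$ on $[T,H]$, then (8) and (1) give $Q_t(s,a)\ge\mu(s)$ on that interval for the preceding spine pair. By (9), $Y_t(s)\ge\mu(s)$ on the same interval. The active entrance of generation $1$ has level $\gamma^{-3\ell}$. ∎

**Theorem 2.** *In the setting of Section 2, suppose $M\gamma^{4Np}\ge1$. There is $\varepsilon=\varepsilon(\alpha,\gamma,M)>0$ with the following property. For every $K\ge1$, there are arbitrarily large admissible MDPs with deterministic transitions and*
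$$\operatorname{bias}(\mathcal M)\ge|\mathcal S|^{\varepsilon/K}.$$
*In particular, $B(N,K)=\infty$ for every $K$.*

**Proof.** Assume $\mathcal E$ and (6). The spine of the probe of generation $0$ has $2\ell$ transitions.

Suppose that the successor of one of its pairs has target at least $y$ on $[t_1,H]$. The pair's entry is then at least $\gamma(1-\beta^w)y\ge\gamma^{5/4}y$ on $[t_1+w,H]$. If this number exceeds $x_1$, Lemma 4 shows that the spine action is selected. The target at its state is then at least $\gamma^{5/4}y$ on $[t_1+w+K,H]$.

Start from Lemma 5 and apply this step $2\ell$ times. All the resulting bounds are at least $\gamma^{-3\ell+5\ell/2}=\gamma^{-\ell/2}>x_1$. At the probe's entrance we obtain $Y_H\ge\gamma^{-\ell/2}>x$, which contradicts (6).

Thus, on $\mathcal E$, one of the $kM(H+1)$ entries $Q_t(s,a)$ with $s$ a probe entrance and $0\le t\le H$ exceeds $x$. All entries are nonnegative, and the chosen updates can be arbitrarily late. For large $b$, Lemma 3 gives
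$$\operatorname{bias}(\mathcal M)\ge\frac{\gamma^{-\ell/4}(e^2H')^{-Nk}}{kM(H+1)}-1\ge\gamma^{-\ell/5}.$$

Generation $j<k$ has $O(M^{3\cdot2^j\ell})$ states, and generation $k$ has at most $M^{2^k\ell}$. Hence $|\mathcal S|\le M^{2^{k+1}\ell}$ for large $b$. Finally, the minimality of $k$ gives $2^{k+1}\le C'K$, where $C'$ depends only on $\alpha$ and $\gamma$. Take $\varepsilon=\ln(1/\gamma)/(5C'\ln M)$. ∎

### 4.2 Bounded overestimation below the threshold

We now choose the lags in Lemma 1 so that the walk skips the times at which large rewards occurred. The difficulty is that skipping one such time may bring the walk to another. The first lemma bounds how many of these conflicts can occur in succession. It is the online bidding argument [5], with a second case for terms that are not new maxima.

**Lemma 6.** *Let $c>1/4$, $\Lambda\ge1$ and $\kappa=\min\{2\sqrt c-1,\,c^2/\Lambda\}$. Let $L_1,L_2,\dots$ be positive, with $L_i\ge L_{i'}/\Lambda$ whenever $i'<i$. Call an index $i\ge2$ blocked if*
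$$\max_{i'<i}L_{i'}>c\,(L_1+\dots+L_i).$$
*Then at most $1/\kappa$ consecutive indices are blocked.*

**Proof.** Put $\sigma_i=L_1+\dots+L_i$, $P_i=\max_{i'\le i}L_{i'}$ and $\phi_i=P_i/\sigma_i\in(0,1]$. Let $i$ be blocked. If $L_i>P_{i-1}$, then
$$\phi_i=1-\frac{\sigma_{i-1}}{\sigma_i}<1-\frac c{\phi_{i-1}}\le\phi_{i-1}-(2\sqrt c-1).$$
Otherwise,
$$\phi_{i-1}-\phi_i=\frac{P_{i-1}L_i}{\sigma_{i-1}\sigma_i}\ge\frac{P_{i-1}^2}{\Lambda\sigma_i^2}>\frac{c^2}\Lambda .$$
Each blocked index therefore lowers $\phi$ by at least $\kappa$. ∎

Assume $M\gamma^{4q}<1$ and return to the notation of Section 3.1. Choose the following constants in order. They depend only on $\alpha,\gamma,p,M,N$.

1) Choose $c\in(1/4,1)$, $q'\in(1,q)$ and $\eta\in(0,1)$ with $\gamma M^{c/q'}<1$ and $\gamma e^\eta<1$.

2) Choose $A\ge1$ with $e^{(q-1)A/2}\ge eM$, and put $\Lambda=A/\eta$.

3) By a Chernoff bound, choose $C\ge1$ such that the event $F_D=\{G_1+\dots+G_D>CD\}$ has probability at most $(eM)^{-2D}$ for every $D\ge1$.

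4) Put $m=\lceil\Lambda(1+1/\kappa)\rceil$ and $R_{m+1}=0$. For $v=m,\dots,1$, put $R_v=\Lambda(C+mR_{v+1})$. Let $W=2C+4\Lambda R_1$.

5) Choose $\delta\in(0,1)$ so small that $\zeta:=\delta\ln(eMNW/\delta)<\min\{1,(q-q')\eta\}$. Put $J=\lceil2W/\delta\rceil$.

Assume $K>J$ from now on.

A *move* leads from $(u,z)$ to any $(u',(s^i_u(z),a))$ with $u'<u$, where the table $i$ and the action $a$ are arbitrary. The *view* $V_j$ is the set of pairs reachable from $(u_j,z_j)$ by at most $\delta j$ moves that lower the time by at most $Wj$ in total. It contains $z_j$. Given the position of the walk, it depends only on the sampled successors. Counting the moves gives
$$|V_j|\le\sum_{0\le v\le\delta j}(MN)^v\binom{\lfloor Wj\rfloor}v\le\Big(\frac{eMNW}\delta\Big)^{\delta j}=e^{\zeta j}.\tag{10}$$

The following lag rule is used only in the proof. The learner still runs (1).

> **Algorithm 1** Choice of lags for the backward walk
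>
> Initialize a pointer $\tau\leftarrow u_0$ and an empty list of marked pairs.
>
> **for** $j=0,1,2,\dots$ **do**
>
> 1. For each unmarked $z\in V_j$ with $\eta j<L(z)\le Aj$, in a fixed order:
>    - Mark $z$ and append its size to the list. Begin a new *episode* unless its index is blocked in the sense of Lemma 6.
>    - *Examine*, in a fixed order, every time $t$ with $\tilde r^{i(z)}_t(z)>e^{\eta j}$. Let $v$ be the rank of this examination within the current episode. If $\tau-R_vj\le t<\tau$, make the *jump* $\tau\leftarrow t$.
> 2. Set $\lambda_j=\min\{J,u_j-\tau\}$ and take the next step of the walk.
> 3. Set $\tau\leftarrow\tau-G_{j+1}$.

The marked sizes satisfy the hypothesis of Lemma 6, so an episode contains at most $1+1/\kappa$ pairs. No pair is marked at step $0$. A pair marked at step $j\ge1$ causes at most $L(z)/(\eta j)\le\Lambda$ examinations. Hence every rank is at most $m$, and the rule is well defined.

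The pointer never increases. The difference between the walk's time and the pointer is nonnegative, and equals the total length of the jumps minus the total lag used so far. A marked pair $z$ causes jumps of total length at most $R_1L(z)/\eta$. Writing $\Sigma_D$ for the sum of the sizes marked through step $D$, we obtain
$$\lambda_0+\dots+\lambda_{D-1}\le R_1\Sigma_D/\eta.\tag{11}$$

**Lemma 7.** *Let $D\ge8/\delta$. If $F_D$ does not occur and $L(z_D)\le AD/2$, then*
$$\ln X_D\le\max\{\eta D,\,c\Sigma_D\}.$$

**Proof.** Put $d=\lceil D/(1+\delta)\rceil$. Then $D\le2d$ and $\delta d/2\le D-d\le\delta d$. Suppose that the conclusion fails, so that
$$\max\{\eta D,c\Sigma_D\}<\ln X_D\le L(z_D)\le Ad.\tag{12}$$
By (11) and $c>1/4$,
$$u_d-u_D\le CD+R_1\Sigma_D/\eta<2Cd+4\Lambda R_1d=Wd.\tag{13}$$
Thus $z_D\in V_d$. By (12), it is marked at some step $j\le d$. Since $\eta D<L(z_D)\le Aj$, we have $D<\Lambda j$.

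Also $X_D>e^{\eta j}$, so the time $t=u_D$ is examined when $z_D$ is marked. Let $v$ be the rank of that examination, and let $\tau_0$ be the pointer just before it.

*Case 1: $t\ge\tau_0-R_vj$.* After the examination, the pointer is at most $t$. At every step $i$ with $d\le i<D$ we then have
$$u_i-\lambda_i>u_{i+1}\ge t\ge\tau ,$$
which forces $\lambda_i=J$. Hence $u_d-u_D\ge J\delta d/2\ge Wd$, contradicting (13).

*Case 2: $t<\tau_0-R_vj$.* Since $L(z_D)>c\Sigma_D$, every pair marked after $z_D$ and through step $D$ is blocked. The episode therefore continues. There are at most $m$ further examinations, all of rank greater than $v$. Through step $D$, the pointer falls from $\tau_0$ by at most
$$CD+mR_{v+1}D<\Lambda(C+mR_{v+1})j=R_vj.$$
At step $D$ this gives $u_D\ge\tau>t$, again a contradiction. ∎

**Lemma 8.** *There is a constant $C_1$, depending only on $\alpha,\gamma,p,M,N$, such that for all $D\ge0$,*
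$$E'\{e^{qL(z_D)}\}\le C_0(D+1)(eM)^D,\qquad E'\{e^{q'\Sigma_D}\}\le C_1M^D.$$

**Proof.** First run Algorithm 1 along a word walk. At step $j$, reveal all rewards of the pairs in $V_j$ that were in no earlier view. Call these pairs *new*. Under $E'$, the position at step $j$ and the set $V_j$ are determined by the rewards revealed earlier. Conditionally on those rewards, the new pairs are therefore independent and satisfy (3).

The pair $z_D$ is new at some step $j\le D$. By (10) and $\zeta<1$, this gives $E'\{e^{qL(z_D)}\}\le C_0(D+1)e^D$.

A pair that is new at step $j$ can be marked, then or later, only if $L(z)>\eta j$. Hence
$$\Sigma_D\le\sum_{j\le D}\ \sum_{z\text{ new at step }j}L(z)\mathbf 1\{L(z)>\eta j\}.$$
By (3), the exponential of $q'$ times one summand has conditional mean at most $1+C_0e^{-(q-q')\eta j}$. Successive conditioning and (10) give
$$E'\{e^{q'\Sigma_D}\}\le\exp\Big(C_0\sum_{j\ge0}e^{(\zeta-(q-q')\eta)j}\Big)=:C_1<\infty.$$
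Summing both bounds over the $M^D$ words proves the lemma for the actual walk. ∎

**Theorem 3.** *In the setting of Section 2, suppose $M\gamma^{4Np}<1$. There are finite constants $J$ and $C_2$, depending only on $\alpha,\gamma,p,M,N$, such that*
$$E\{Q_n(z)\}-Q^*(z)\le C_2$$
*for every $K>J$, every admissible MDP, every time $n$ and every pair $z$. In particular, $B(N,K)\le C_2$ for all $K>J$.*

**Proof.** Let $D\ge8/\delta$. Lemma 7 and $X_D\le e^{L(z_D)}$ give
$$X_D\le e^{\eta D}+e^{c\Sigma_D}+e^{qL(z_D)}\big(e^{-(q-1)AD/2}+\mathbf 1_{F_D}\big).$$
By Lemma 8, Jensen's inequality and the choice of $A$,
$$E'\{X_D\}\le e^{\eta D}+(C_1M^D)^{c/q'}+C_0(D+1)\big(1+(eM)^D\mathbf 1_{F_D}\big).$$
The $L^2$ norm of $(eM)^D\mathbf 1_{F_D}$ is at most one. The $L^2$ norm of $G_0+\dots+G_D+JD$ is $O(D)$. By the Cauchy–Schwarz inequality, the $D$-th term of (4) is at most
$$O(D)\Big[(\gamma e^\eta)^D+(\gamma M^{c/q'})^D+D\gamma^D\Big],$$
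which is summable.

The finitely many terms with $D<8/\delta$ are bounded by the first estimate of Lemma 8. No constant depends on $K$, $n$, $z_0$ or the MDP. Adding $|Q^*|\le1/(1-\gamma)$ completes the proof. ∎

## 5 GENERALIZED TO OTHER TARGETS

One might try to improve pruning by selecting the action after taking the minimum. This gives the target
$$\widehat Y_t(s)=\max_a\min_{0\le\lambda<K}Q_{t-\lambda}(s,a).\tag{14}$$
One might also replace the minimum over the window by an average or a median. None of these changes improves the threshold.

**Corollary 1.** *Keep the sampling and the table update in (1).*

1) *Theorem 2 holds for every target that is always at least the expression (14), computed from its own iterates.*

2) *Theorem 3 holds for the target (14).*

**Proof.** For 1), run the new algorithm and (1) on the same samples. Suppose that the new tables dominate those of (1) through time $t$. Expression (14) is monotone in the tables, and on the tables of (1) it is at least $Y_t$. So the new target dominates $Y_t$, and the domination of the tables extends to time $t+1$.

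For 2), the proof of Theorem 3 never uses that $a_t(s)$ is greedy. Take it to be a maximizer in (14). ∎

Part 1) covers the tabular forms of a frozen target network, Averaged-DQN [2] and MINTO [7], whenever the stored copies are fewer than $K$ updates old. It does not cover rules that subtract a penalty, extrapolate between iterates, or truncate rewards.

## 6 COMPARISON OF THRESHOLDS

Theorems 2 and 3 together say that
$$\inf_{K\ge1}B(N,K)<\infty\iff M\gamma^{4Np}<1 .$$
By Theorem 1, this is the critical discount factor of $4N$ tables without pruning. Table 1 evaluates the formulas for finite-variance rewards.

| Algorithm | Critical $\gamma$ | $M=2$ | $M=4$ | $M=18$ |
|---|---|---|---|---|
| Q-learning | $M^{-1/2}$ | 0.707 | 0.500 | 0.236 |
| Maxmin, $N=2$ | $M^{-1/4}$ | 0.841 | 0.707 | 0.485 |
| **One pruned table, best $K$** | $M^{-1/8}$ | 0.917 | 0.841 | 0.697 |
| Maxmin, $N=4$ | $M^{-1/8}$ | 0.917 | 0.841 | 0.697 |
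| Maxmin, $N=5$ | $M^{-1/10}$ | 0.933 | 0.871 | 0.749 |
| Two pruned tables, best $K$ | $M^{-1/16}$ | 0.958 | 0.917 | 0.835 |

*Table 1: For $p=2$, the worst-case overestimation is finite below the listed discount factor and infinite above it.*

For example, take $M=2$. At $\gamma=0.9$, one table with a long recall has bounded worst-case overestimation, while three unpruned tables do not. At $\gamma=0.92$, five unpruned tables have bounded worst-case overestimation, while one table does not for any recall.

An ensemble draws $N$ samples per pair in each step. Giving the single table $N$ times as many steps would not change the comparison, because the thresholds concern the long run and are the same for every $\alpha\in(0,1)$.

## 7 CONCLUSION

For synchronous tabular learning with a constant step size and a moment bound on the rewards, we have found exactly when successive pruning can bound the overestimation independently of the number of states. With the best recall, $N$ pruned tables have the critical discount factor of $4N$ unpruned ones. This supports the proposal of [15] that history can replace additional Q-functions, and it gives the limit of that replacement. The lower bound lets the MDP depend on $K$, so it does not exclude tuning $K$ to one fixed MDP.

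Three questions remain open. 1) The recall in Theorem 3 is very large, and we have not determined the smallest sufficient one. 2) Theorem 3 controls only overestimation, so the underestimation caused by that recall needs a separate analysis. 3) We do not know whether the factor four persists under sampling along one trajectory, or with vanishing step sizes and growing recall.

## REFERENCES

[1] Elie Aïdékon, Yueyun Hu, and Zhan Shi. 2024. Boundedness of discounted tree sums. *arXiv:2409.01048*.

[2] Oron Anschel, Nir Baram, and Nahum Shimkin. 2017. Averaged-DQN: Variance reduction and stabilization for deep reinforcement learning. In *International Conference on Machine Learning*. 176–185.

[3] Krishna B. Athreya. 1985. Discounted branching random walks. *Advances in Applied Probability* 17, 53–66.

[4] Terje Aven. 1985. Upper (lower) bounds on the mean of the maximum (minimum) of a number of random variables. *Journal of Applied Probability* 22, 723–728.

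[5] Marek Chrobak, Claire Kenyon, John Noga, and Neal E. Young. 2008. Incremental medians via online bidding. *Algorithmica* 50, 4, 455–478.

[6] Scott Fujimoto, Herke van Hoof, and David Meger. 2018. Addressing function approximation error in actor-critic methods. In *International Conference on Machine Learning*. 1587–1596.

[7] Ahmed Hendawy, Henrik Metternich, Théo Vincent, Mahdi Kallel, Jan Peters, and Carlo D'Eramo. 2026. Use the online network if you can: Towards fast and stable reinforcement learning. In *International Conference on Learning Representations*.

[8] Qingfeng Lan, Yangchen Pan, Alona Fyshe, and Martha White. 2020. Maxmin Q-learning: Controlling the estimation bias of Q-learning. In *International Conference on Learning Representations*.

[9] Gen Li, Changxiao Cai, Yuxin Chen, Yuting Wei, and Yuejie Chi. 2024. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research* 72, 1, 222–236.

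[10] Sreejeet Maity and Aritra Mitra. 2024. Robust Q-learning under corrupted rewards. *arXiv:2409.03237*.

[11] Nadav Merlis, Dorian Baudry, and Vianney Perchet. 2024. The value of reward lookahead in reinforcement learning. *arXiv:2403.11637*.

[12] Sebastian Thrun and Anton Schwartz. 1993. Issues in using function approximation for reinforcement learning. In *Proceedings of the Fourth Connectionist Models Summer School*.

[13] Hado van Hasselt. 2013. Estimating the maximum expected value: An analysis of (nested) cross validation and the maximum sample average. *arXiv:1302.7175*.

[14] Christopher J. C. H. Watkins and Peter Dayan. 1992. Q-learning. *Machine Learning* 8, 279–292.

[15] Zhaolin Xue, Lihua Zhang, and Zhiyan Dong. 2024. Successively pruned Q-learning: Using self Q-function to reduce the overestimation. In *Proceedings of the 23rd International Conference on Autonomous Agents and Multiagent Systems*.

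[16] Yixuan Zhang, Dongyan Huo, Yudong Chen, and Qiaomin Xie. 2024. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. *arXiv:2404.06023*.

[17] Yixuan Zhang and Qiaomin Xie. 2026. Steady-state convergence of stochastic approximation. *arXiv:2609.14922*.

[18] Vincent Zhuang and Yanan Sui. 2021. No-regret reinforcement learning with heavy-tailed rewards. *arXiv:2102.12769*.
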